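\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hP}{\widehat P}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Mart}{\mathrm{Mart}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
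\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Entropy Martingale Optimal Transport with Borel Costs:\\ Duality and Optimal Hedges without Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Doldi and Frittelli proved that the Entropy Martingale Optimal Transport problem $(A)$ and the nonlinear subhedging problem $(B)$ have the same value. They assume a lower semicontinuous cost with a linear lower bound, and a tightness condition on the valuation of the options. We prove the duality for Borel costs, without lower bound and without tightness, for any number of assets and dates, and we show that $(B)$ is attained by a measurable semistatic hedge. In place of tightness we use a compactness property that comes from the nonlinearity of the valuation. For law invariant valuations the result is exact: duality and attainment hold in every market if and only if no maturity after time zero is valued by the plain expectation. For relative entropy penalties the only assumption is that $(A)$ is finite. We deduce a necessary and sufficient optimality condition for $(A)$. An example with lognormal marginals shows that, without tightness, continuous hedges leave a duality gap.
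\end{abstract}

\section{Introduction}

The subject of this paper is the identity
\begin{equation}\label{intro}
A:=\inf_{Q\in\Mart(\Omega)}\big(E_Q[c]+\D(Q)\big)
=\max\Big\{m+U(\varphi)\ \Big|\ m+\sum_{t=0}^T\varphi_t+I^\Delta\le c\Big\}=:B .
\end{equation}
In $(B)$ a claim $c$ is subhedged with cash $m$, options $\varphi=[\varphi_0,\dots,\varphi_T]$ and the gain $I^\Delta$ of a dynamic strategy. The options are valued by a concave functional $U$. In $(A)$, the Entropy Martingale Optimal Transport (EMOT) problem, martingale measures are penalized by the conjugate $\D$ of $U$.

Both problems were introduced by Doldi and Frittelli \cite{DF}. Their main theorem gives \eqref{intro} with a supremum over continuous hedges. It requires that $c$ be lower semicontinuous, that $c$ have a linear lower bound, and that $U$ be tight, in the sense that every multiple of a suitable sequence of tail options has vanishing value. We remove these three requirements and prove that an optimal hedge exists.

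\subsection{Pricing-hedging duality for measurable claims}

\paragraph{Fixed marginals}
Valuing each option by its expectation fixes the marginals and gives Martingale Optimal Transport (MOT). Duality for semicontinuous costs is due to Beiglb\"ock et al.\ \cite{BHP}. Beiglb\"ock, Nutz and Touzi \cite{BNT} showed that the pathwise duality fails for Borel costs and that optimal options need not be integrable. They restored duality and attainment on the line with a quasi-sure inequality and a generalized integral. This was extended to several periods in \cite{NST}, and to several assets in one period, under an additional assumption, in \cite{DM}. Che, Lim and Sun \cite{CLS} obtain possibly nonintegrable optimal hedges for several assets and periods, with irreducible one-dimensional marginals and semicontinuous costs. Other dualities for measurable claims close up the set of hedges \cite{CKPS} or use sequences of approximate martingale measures \cite{FHK}. With finitely many options, Burzoni et al.\ \cite{BFM,BFHMO} hedge measurable claims on the \emph{efficient} paths, those charged by a finitely supported martingale measure.

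\paragraph{Penalized marginals}
Without the martingale constraint, Liero et al.\ \cite{LMS} study duality and optimal potentials for two marginals and lower semicontinuous costs. With it, the dualities in \cite{CKT,DF,DFR,CT,LNST} concern semicontinuous claims. Attainment is known for related one-period problems. Beiglb\"ock et al.\ \cite{BPRS} relax the martingale constraint. Chen, Xu and Zhang \cite{CXZ} treat bounded continuous costs with a Wasserstein penalty and an entropic regularization of the coupling, under geometric conditions on the marginals.

The hypotheses of \cite{DF} exclude standard cases. For exponential utility, tightness is verified there when the marginals have all exponential moments, which fails in the Black--Scholes model. Example \ref{lognormal} shows that for lognormal marginals the duality with continuous hedges is in fact false.

\subsection{EMOT with Borel costs}

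Our main result, Theorem \ref{main}, treats a general concave $U$, path dependent options, and all the cones of trading gains given as examples in \cite{DF}. Its key hypothesis, which we call \emph{softness}, says that option positions with a bounded risk premium have convergent convex combinations. The cost only needs an integrable positive part under one reference model. The consequences are the following.

\begin{enumerate}
\item For law invariant valuations $S_0,\dots,S_T$, duality and attainment hold in all markets if and only if none of $S_1,\dots,S_T$ is the expectation (Theorem \ref{dichotomy}).
\item They hold for every divergence of \cite{DF} that does not fix the marginal, with no extra moment condition. For relative entropy and many other divergences, the reference marginals are arbitrary and it suffices that $(A)$ be finite (Corollary \ref{cordiv}).
\item They hold for Wasserstein and market price penalties under strict feasibility (Proposition \ref{wass}).
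\item The optimizers of $(A)$ are characterized by a contact set and a first order condition on the marginals (Corollary \ref{geometry}). The geometry of optimizers was left open in \cite{DF}.
\end{enumerate}

The optimal hedge is integrable under every model of finite value. The inequality in \eqref{intro} holds on the efficient paths. It holds on all paths under a mild interiority condition (Corollary \ref{everywhere}).

Softness and tightness are different conditions, and neither implies the other. In particular, Theorem \ref{main} does not cover MOT, where its conclusion is false. We also make no claim that $(A)$ is attained for Borel costs.

The proof applies Choquet's capacitability argument, which Kellerer \cite{Kel} brought to optimal transport and \cite{BNT} to MOT. We apply it to sets of \emph{finitely supported models} instead of sets of paths. The dynamic strategy then drops out, and each hedging constraint is a finite sum that survives pointwise limits. No decomposition into irreducible components is needed. The strategy is recovered at the end by the convex envelope recursion of \cite{BeN,BFM}, with measurable selection in the spirit of \cite{BoN}. Limits of options are taken with the convex combinations of \cite{DS}. Table \ref{tab} summarizes the comparison.

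\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Marginals & Cost & Optimal hedge\\
\midrule
\cite{BHP} & fixed, one asset & semicontinuous & may not exist\\
\cite{BNT,NST} & fixed, one asset & Borel & quasi-sure, generalized integral\\
\cite{CLS} & fixed, irreducible & semicontinuous & pathwise, possibly not integrable\\
\cite{BFHMO} & finitely many options & Borel & on efficient paths\\
\cite{DF} & penalized, tight & semicontinuous & not asserted\\
Theorem \ref{main} & penalized, soft & Borel & on efficient paths, integrable\\
\bottomrule
\end{tabular}
\caption{Pricing-hedging dualities in discrete time.}\label{tab}
\end{table}

\section{The Entropy Martingale Optimal Transport Duality for Borel costs}

\subsection{Setting}

Fix $d,T\ge1$ and nonempty closed sets $K_0,\dots,K_T\subseteq\R^d$. Put $\Omega_{0:t}=K_0\times\dots\times K_t$ and $\Omega=\Omega_{0:T}$. The canonical process is $X$, its filtration is $(\mathcal F_t)$, and $Q_t$ is the law of $X_t$ under $Q$. Let $C_{0:T}$ be the space of continuous functions on $\Omega$ of at most linear growth. The set $\Prob^1(\Omega)$ of probabilities with a first moment is Polish under the $1$-Wasserstein distance $\mathcal W$, and $Q\mapsto E_Q[f]$ is continuous on it for $f\in C_{0:T}$.

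A \emph{payoff} is a Borel function with values in $[-\infty,+\infty]$. In sums and expectations of payoffs we set $\infty-\infty=-\infty$ and $0\cdot\infty=0$. \emph{Forward convex combinations} of $(g_n)$ are elements $h_n\in\conv\{g_j\mid j\ge n\}$.

Dynamic trading is described by a convex cone $\mathcal A\subseteq C_{0:T}$, the gains available for subhedging being $-\mathcal A$. We set
\[
\M:=\{Q\in\Prob^1(\Omega)\mid E_Q[z]\le0\ \ \forall z\in\mathcal A\},\qquad
\M_f:=\{q\in\M\mid q\text{ has finite support}\}.
\]
The set $\M_f$ is Borel, as a countable union of closed sets. We call $\M$ \emph{finitely generated} if every $Q\in\M$ equals $\int q\,P(\mathrm dq)$ for some probability $P$ on $\M_f$.

Static trading is described by a convex set $\mathcal E$ of vectors of payoffs $\varphi=[\varphi_0,\dots,\varphi_T]$, with $\varphi_t$ defined on $\Omega_{0:t}$, and by a concave $U:\mathcal E\to\R$. Only the convex set of acceptable positions
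\begin{equation}\label{acc}
\G=\Big\{\sum_{t=0}^T\varphi_t-a\ \Big|\ \varphi\in\mathcal E,\ a\in\R,\ a\le U(\varphi)\Big\}
\end{equation}
matters. We therefore take a convex set $\G$ of payoffs as the datum. Its penalty is computed from the continuous positions:
\[
\D(Q):=\sup_{g\in\G\cap C_{0:T}}\big(-E_Q[g]\big),\qquad Q\in\Prob^1(\Omega).
\]

\begin{definition}\label{defsoft}
The set $\G$ is \emph{regular} if $\G\cap C_{0:T}\neq\emptyset$ and $E_Q[g]\ge-\D(Q)$ for all $g\in\G$ and $Q\in\Prob^1(\Omega)$.

It is \emph{soft} at $\hQ$ if $\D(\hQ)<+\infty$ and the following holds. For every sequence $(g_n)\subseteq\G\cap L^1(\hQ)$ with $E_{\hQ}[g_n]\to r\in\R$, there are forward convex combinations $h_n$, a position $g\in\G$ and a constant $k\in\R$ such that
\begin{equation}\label{soft}
\liminf_n h_n\ge g+k\ \text{ on }\Omega,\qquad h_n\to g+k\ \ \hQ\text{-a.s.},\qquad E_{\hQ}[g]\le r.
\end{equation}
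\end{definition}

Regularity extends the Fenchel inequality to the discontinuous positions. It is automatic when $\emptyset\ne\G\subseteq C_{0:T}$, as in \cite{DF}. By our convention, it implies $g^-\in L^1(Q)$ whenever $g\in\G$ and $\D(Q)<+\infty$.

For $g=\sum_t\varphi_t-U(\varphi)$, the number $E_{\hQ}[g]$ is the risk premium of $\varphi$. Softness is thus a compactness property of the positions with bounded premium. The constant $k$ may be negative, so $\G$ need not be closed under a.s.\ convergence.

\begin{definition}
Let $c:\Omega\to(-\infty,+\infty]$ be Borel. For a payoff $g$ we write $g\preceq c$ if $E_q[g]\le E_q[c]$ for all $q\in\M_f$. With $\mathcal Q(c):=\{Q\in\M\mid\D(Q)<+\infty,\ c^+\in L^1(Q)\}$, we set
\[
\mathfrak D(c):=\inf_{Q\in\mathcal Q(c)}\big(E_Q[c]+\D(Q)\big),\qquad
\mathfrak P(c):=\sup\{m\in\R\mid m+g\preceq c\text{ for some }g\in\G\}.
\]
\end{definition}

For $\G$ as in \eqref{acc}, $\mathfrak P(c)=\sup\{m+U(\varphi)\mid m+\sum_t\varphi_t\preceq c\}$. If $g+z\le c$ on $\Omega$ for some $z\in-\mathcal A$, then $g\preceq c$. Theorem \ref{main}(iii) gives a converse with measurable strategies. To state it, we define the \emph{efficient part} of a Borel set $\Gamma\subseteq\Omega$ as the analytic set
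\[
\Gamma^*:=\{x\in\Omega\mid q(\{x\})>0\text{ for some }q\in\M_f\text{ with }q(\Gamma)=1\}.
\]

\subsection{Examples}

\begin{example}[Martingales and constrained trading]\label{excone}
Let $\mathsf C\subseteq\R^d$ be a polyhedral convex cone, with dual cone $\mathsf N=\{v\mid\delta\cdot v\ge0\ \forall\delta\in\mathsf C\}$. Let $-\mathcal A$ consist of the gains
\[
I^\Delta(x)=\sum_{t=0}^{T-1}\Delta_t(x_0,\dots,x_t)\cdot(x_{t+1}-x_t)
\]
with bounded continuous $\Delta_t:\Omega_{0:t}\to\mathsf C$. Then $Q\in\Prob^1(\Omega)$ lies in $\M$ if and only if every drift $E_Q[X_{t+1}-X_t\mid\mathcal F_t]$ lies in $\mathsf N$ a.s. The choice $\mathsf C=\R^d$ gives $\M=\Mart(\Omega)$, and we call it the \emph{martingale case}. The choices $\mathsf C=\pm\R^d_+$ give sub- and supermartingale measures, and $\mathsf C=\{0\}$ gives $\Prob^1(\Omega)$.
\end{example}

\begin{example}[$\varepsilon$-martingales]\label{exeps}
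For the cone $\mathcal A^\varepsilon$ of \cite{DF}, the set $\M$ consists of the $Q\in\Prob^1(\Omega)$ with $E_Q\big|E_Q[X_{t+1}-X_t\mid\mathcal F_t]\big|_1\le\varepsilon$ for all $t<T$.
\end{example}

\begin{proposition}\label{fingen}
In Examples \ref{excone} and \ref{exeps}, $\M$ is finitely generated. In Example \ref{excone}, the mixing measure $P$ can be chosen so that $X_0$ is constant under $P$-a.e.\ $q$.
\end{proposition}

The proof is in the Appendix.

\subsection{The main result}

\begin{assumption}\label{ass}
The set $\M$ is finitely generated. The convex set $\G$ is regular, and it is soft at a given $\hQ\in\M$.
\end{assumption}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $c:\Omega\to(-\infty,+\infty]$ be Borel with $c^+\in L^1(\hQ)$.
\begin{itemize}
\item[(i)] $\mathfrak P(c)=\mathfrak D(c)\in[-\infty,+\infty)$.
\item[(ii)] If this value is finite, there is $g\in\G$ with $\mathfrak D(c)+g\preceq c$. Every such $g$ lies in $L^1(Q)$ for all $Q\in\mathcal Q(c)$.
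\item[(iii)] In the setting of Example \ref{excone}, let $m\in\R$, $g\in\G$ and $\Gamma=\{c<+\infty,\ g>-\infty\}$. Then $m+g\preceq c$ if and only if there is a universally measurable $\mathsf C$-valued strategy $\Delta$ with
\begin{equation}\label{path}
m+g+I^\Delta\le c\quad\text{on }\Gamma^*.
\end{equation}
Moreover $Q(\Gamma^*)=1$ for all $Q\in\mathcal Q(c)$.
\end{itemize}
\end{theorem}

Outside $\Gamma$ the inequality in \eqref{path} is trivial. Hence it holds on all of $\Omega$ whenever $\Gamma^*=\Gamma$.

\subsection{Proof of Theorem \ref{main}}

We first prove weak duality. We then introduce a set function that measures the failure of subhedging on a set of models. Lemma \ref{compact} shows that it vanishes on compact sets, and Lemma \ref{increasing} that it is continuous along increasing sequences. Lemma \ref{choquet} combines these two facts.

\begin{lemma}\label{weak}
If $g\in\G$, $m+g\preceq c$ and $Q\in\mathcal Q(c)$, then $g\in L^1(Q)$ and $m\le E_Q[c]+\D(Q)$.
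\end{lemma}

\begin{proof}
Write $Q=\int q\,P(\mathrm dq)$ with $P$ on $\M_f$. Since $g^-,c^+\in L^1(Q)$, we may integrate the inequality $m+E_q[g]\le E_q[c]$. With regularity, this gives $m-\D(Q)\le m+E_Q[g]\le E_Q[c]<+\infty$.
\end{proof}

Since $\hQ\in\mathcal Q(c)$, we obtain $\mathfrak P(c)\le\mathfrak D(c)<+\infty$. This settles the case $\mathfrak D(c)=-\infty$. In the next three lemmas we assume that $\mathfrak D(c)$ is finite and, after subtracting a constant from $c$, that
\[
\mathfrak D(c)=0 .
\]
In particular $c\in L^1(\hQ)$.

Let $\Z:=\{q\in\M_f\mid E_q[c]<+\infty\}$. We give $\Z$ the topology induced by the map $q\mapsto(q,E_q[c^+],E_q[c^-])\in\Prob^1(\Omega)\times\R^2$. The image of this map is the graph of a Borel function on a Borel set. So $\Z$ is homeomorphic to a Borel subset of a Polish space.

Fix a representation $\hQ=\int q\,\hP(\mathrm dq)$. Then $\hP(\Z)=1$. For a payoff $g$ put
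\[
\ell_g(q):=E_q[g]-E_q[c],\qquad q\in\Z .
\]
This function is continuous when $g\in C_{0:T}$. For any $A\subseteq\Z$ define
\begin{equation}\label{gamma}
\gamma(A):=\inf\Big\{m+\int(\ell_g-m)^+\dd\hP\ \Big|\ m\ge0,\ g\in\G,\ \ell_g\le m\text{ on }A\Big\}\in[0,+\infty].
\end{equation}
The integral term bounds the risk premium of $g$, however small $A$ is.

\begin{lemma}\label{compact}
For every nonempty compact $A\subseteq\Z$,
\[
\inf_{g\in\G\cap C_{0:T}}\Big(\max_A\ell_g^++\int\ell_g^+\dd\hP\Big)=0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of pairs $(P,\rho)$, where $P$ is a subprobability on $A$ and $\rho\in L^\infty(\hP)$ satisfies $0\le\rho\le1$. It is convex, and compact in the product of the weak$^*$ topologies. The function
\[
L(g;P,\rho):=\int\ell_g\dd P+\int\rho\,\ell_g\dd\hP
\]
is affine in $g\in\G\cap C_{0:T}$, and affine and continuous in $(P,\rho)$. Its maximum over $\mathcal K$ is the expression in the statement. By the minimax theorem \cite{Fan}, $\inf_g\max_{\mathcal K}L=\max_{\mathcal K}\inf_gL$. So it suffices to prove $\inf_gL(g;P,\rho)\le0$ for fixed $(P,\rho)$.

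Let $\lambda$ be the mass of $P+\rho\hP$. The case $\lambda=0$ is trivial. Otherwise put $Q=\lambda^{-1}\int q\,(P+\rho\hP)(\mathrm dq)$. The first moment of $q$ and $E_q|c|$ are bounded on $A$ and integrable under $\hP$. Hence $Q\in\M$ and $c\in L^1(Q)$. Since $\mathfrak D(c)=0$,
\[
\inf_gL(g;P,\rho)=\lambda\inf_gE_Q[g-c]=-\lambda\big(\D(Q)+E_Q[c]\big)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{increasing}
If $A_n\uparrow A\subseteq\Z$, then $\gamma(A)=\sup_n\gamma(A_n)$. If $\gamma(A)<+\infty$, the infimum in \eqref{gamma} is attained.
\end{lemma}

\begin{proof}
As $\gamma$ is monotone, we may assume $\gamma^*:=\sup_n\gamma(A_n)<+\infty$. We construct a pair that is admissible for $A$ and has value at most $\gamma^*$. This proves both claims, the second with $A_n=A$.

Choose $(m_n,g_n)$ admissible for $A_n$ with
\[
m_n+e_n\le\gamma^*+\tfrac1n,\qquad e_n:=\int(\ell_{g_n}-m_n)^+\dd\hP .
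\]
By regularity and Fubini's theorem, $-\D(\hQ)\le E_{\hQ}[g_n]\le E_{\hQ}[c]+m_n+e_n$. For later use we also record that
\begin{equation}\label{extra}
\sup_n\int\big(E_q[g_n]\big)^+\hP(\mathrm dq)<+\infty .
\end{equation}
Pass to a subsequence along which $m_n\to m$, $e_n\to e$ and $E_{\hQ}[g_n]\to r$. Then $m+e\le\gamma^*$. Take $h_n,g,k$ as in \eqref{soft}, and note that $g\in L^1(\hQ)$. Set
\[
\eta_n:=\ell_{h_n}-m,\qquad\eta:=\ell_g+k-m,\qquad r':=r-E_{\hQ}[c]-m .
\]

Let $q\in A$. Then $\ell_{g_j}(q)\le m_j$ for all large $j$, so $\limsup_n\eta_n(q)\le0$. If $g=-\infty$ at an atom of $q$, then $\eta(q)=-\infty$. Otherwise the first property in \eqref{soft}, applied at the finitely many atoms of $q$, gives $\eta(q)\le\liminf_n\eta_n(q)$. Thus
\begin{equation}\label{onA}
\eta\le0\quad\text{on }A .
\end{equation}

For $\hP$-a.e.\ $q$, all atoms of $q$ lie in the set where $h_n\to g+k\in\R$. Hence $\eta_n\to\eta$ $\hP$-a.s. By convexity of the positive part and Fubini's theorem,
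\[
\limsup_n\int\eta_n^+\dd\hP\le e,\qquad\int\eta_n\dd\hP\to r',\qquad\int\eta\dd\hP\le r'+k .
\]
Fatou's lemma gives $\int\eta^+\dd\hP\le e$ and $\int\eta^-\dd\hP\le e-r'$. Since $\eta^+=\eta+\eta^-$, we conclude that
\[
\int\eta^+\dd\hP\le\min(e,\,e+k).
\]
Put $m':=(m-k)^+$. Then $\ell_g-m'\le\eta$, so $(m',g)$ is admissible for $A$ by \eqref{onA}. Its value is at most $(m-k)^++\min(e,e+k)\le m+e\le\gamma^*$.
\end{proof}

\begin{lemma}\label{choquet}
There is $g\in\G$ with $g\preceq c$.
\end{lemma}

\begin{proof}
We claim that $\gamma(\Z)=0$. Suppose that $\gamma(\Z)>\delta>0$. A nonempty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$, so there is a continuous surjection $\theta:\mathbb N^{\mathbb N}\to\Z$. By Lemma \ref{increasing} we can choose $n_1,n_2,\dots$ successively so that
\[
\gamma(\theta(N_j))>\delta\quad\text{for all }j,\qquad N_j:=\{\sigma\mid\sigma_i\le n_i\text{ for all }i\le j\}.
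\]
The set $N=\bigcap_jN_j$ is compact. By Lemma \ref{compact} there is $g\in\G\cap C_{0:T}$ with $\ell_g<\delta/2$ on $\theta(N)$ and $\int\ell_g^+\dd\hP<\delta/2$.

The open set $O=\{\ell_g<\delta/2\}$ contains $\theta(N_j)$ for some $j$. Otherwise we could pick $\sigma^j\in N_j$ with $\theta(\sigma^j)\notin O$, and a diagonal subsequence would converge to some $\sigma\in N$ with $\theta(\sigma)\notin O$. For this $j$, the pair $(\delta/2,g)$ shows that $\gamma(\theta(N_j))<\delta$, a contradiction.

So $\gamma(\Z)=0$, and this infimum is attained by Lemma \ref{increasing}. A minimizer has $m=0$ and $\ell_g\le0$ on $\Z$, which means $g\preceq c$.
\end{proof}

The last ingredient is proved in the Appendix. It is a version of the duality without options of \cite{BFM,BFHMO}, with constraints and universally measurable strategies.

\begin{lemma}\label{strategy}
In the setting of Example \ref{excone}, let $h:\Omega\to[-\infty,+\infty]$ be Borel and $\Gamma=\{h<+\infty\}$. Suppose that $E_q[h]\ge0$ for all $q\in\M_f$ with $q(\Gamma)=1$. Then $I^\Delta\le h$ on $\Gamma^*$ for some universally measurable $\mathsf C$-valued strategy $\Delta$.
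\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Items (i) and (ii) follow from Lemmas \ref{weak} and \ref{choquet}.

For (iii), suppose first that $m+g\preceq c$. Apply Lemma \ref{strategy} to the function $h$ equal to $c-m-g$ on $\Gamma$ and to $+\infty$ elsewhere. This gives \eqref{path}. Conversely, let \eqref{path} hold and let $q\in\M_f$. If $q(\Gamma)<1$, then $E_q[c]=+\infty$ or $E_q[g]=-\infty$. If $q(\Gamma)=1$, then $q(\Gamma^*)=1$ and $E_q[I^\Delta]\ge0$. In both cases $m+E_q[g]\le E_q[c]$.

Finally, every $Q=\int q\,P(\mathrm dq)\in\mathcal Q(c)$ is carried by $\Gamma$. Hence $P$-a.e.\ $q$ is carried by $\Gamma$, and therefore by $\Gamma^*$. So $Q(\Gamma^*)=1$.
\end{proof}

\section{Additive structure}

We now verify regularity and softness. By the next lemma this can be done one maturity at a time, and different kinds of valuation can be combined.

\begin{lemma}\label{sum}
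Let $\G_1,\dots,\G_N$ be convex and regular, with penalties $\D_i$. Then $\G=\sum_i\G_i$ is regular and $\D=\sum_i\D_i$. If every $\G_i$ is soft at $\hQ$, so is $\G$.
\end{lemma}

\begin{proof}
Clearly $\D\ge\sum_i\D_i$. If $\sum_i\D_i(Q)<+\infty$, then $E_Q[g]\ge-\sum_i\D_i(Q)$ for all $g\in\G$. This proves the first claim.

Let $g_n=\sum_ig_n^i$ with $E_{\hQ}[g_n]\to r$. Each $E_{\hQ}[g^i_n]$ is at least $-\D_i(\hQ)$. So along a subsequence $E_{\hQ}[g_n^i]\to r_i\in\R$, with $\sum_ir_i=r$. Apply softness to the first component, and use the resulting weights on all components. Repeat with the second component, and so on. Convergence of the means and the properties \eqref{soft} are preserved by further forward convex combinations. Adding the $N$ resulting statements gives \eqref{soft} for $(g_n)$.
\end{proof}

In the rest of this section $Y$ is a Lipschitz map from $\Omega$ to a closed subset $K$ of a Euclidean space, $Q_Y$ is its law under $Q$, and $\mu\in\Prob(K)$. The choice $Y=X_t$ gives vanilla options, and $Y=(X_0,\dots,X_t)$ gives path dependent ones.

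We use \cite[Lemma A1.1]{DS}: on a finite measure space, every sequence of nonnegative a.e.\ finite functions has forward convex combinations that converge a.e.\ in $[0,+\infty]$. Applying it to negative and then to positive parts, and using Fatou's lemma, gives the following.
\begin{itemize}
\item[(K)] If the $\varphi_n$ are a.e.\ finite and $(\varphi_n^-)$ is bounded in $L^1$, some forward convex combinations converge a.e.\ in $(-\infty,+\infty]$. The limit is integrable if $(\varphi_n)$ is bounded in $L^1$.
\end{itemize}

\subsection{Law invariant valuations}

For an integrable random variable $\xi$ with quantile function $\xi^\uparrow$, let $\mathrm{AV}_\alpha(\xi)=\frac1\alpha\int_0^\alpha\xi^\uparrow(s)\dd s$. A \emph{law invariant valuation} is a functional
\begin{equation}\label{kusuoka}
S(\xi)=\inf_{\lambda\in\Prob((0,1])}\Big(\int\mathrm{AV}_\alpha(\xi)\,\lambda(\mathrm d\alpha)+\beta(\lambda)\Big),\qquad\inf\beta=0,
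\end{equation}
with $\beta$ valued in $[0,+\infty]$, that is continuous along uniformly bounded a.s.\ convergent sequences.

By the Kusuoka representation \cite[Section 4.5]{FS}, this covers every concave, increasing, cash additive and law invariant functional on an atomless $L^\infty$ that vanishes at $0$ and has this continuity. Conversely, \eqref{kusuoka} is concave, increasing and cash additive, and $S(\xi)\le E[\xi]$. For a function $\varphi$ on $K$ we compute $S(\varphi)$ under $\mu$, and we put
\begin{gather*}
\G^S:=\{\varphi(Y)\mid\varphi:K\to[-\infty,+\infty)\text{ Borel},\ \varphi\in L^1(\mu),\ S(\varphi)\ge0\},\\
\D^S(\nu):=\sup_{\varphi\in C_b(K)}\Big(S(\varphi)-\int\varphi\dd\nu\Big).
\end{gather*}

\begin{proposition}\label{lawinv}
Let $\hQ_Y=\mu$.
\begin{itemize}
\item[(i)] $\G^S$ is regular, with penalty $\D^S(Q_Y)\ge0$, and $\D^S(\mu)=0$.
\item[(ii)] Property \eqref{soft} can be achieved for every sequence in $\G^S$ that is bounded in $L^1(\hQ)$ and has convergent means.
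\item[(iii)] If $S$ is not the expectation, every sequence in $\G^S$ with bounded means is bounded in $L^1(\hQ)$. Hence $\G^S$ is soft at $\hQ$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $R_\alpha(\xi)=E[\xi]-\mathrm{AV}_\alpha(\xi)$ and $R(\xi)=E[\xi]-S(\xi)$. Then
\[
R_\alpha(\xi)=\frac1\alpha\int_0^\alpha\!\!\int_\alpha^1\big(\xi^\uparrow(s')-\xi^\uparrow(s)\big)\dd s'\dd s,\qquad
R(\xi)=\sup_\lambda\Big(\int R_\alpha(\xi)\,\lambda(\mathrm d\alpha)-\beta(\lambda)\Big).
\]
The first integrand is nonnegative and does not increase under truncation of $\xi$. So $R(\xi\wedge n)\le R(\xi)$. Also, a.s.\ convergence implies a.e.\ convergence of quantile functions. By Fatou's lemma, $R$ is therefore lower semicontinuous on $L^1$ for a.s.\ convergence.

(i) Let $\D^S(\nu)<+\infty$. It suffices to show that
\begin{equation}\label{fenS}
\int\varphi\dd\nu\ge S(\varphi)-\D^S(\nu)
\end{equation}
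for all Borel $\varphi\in L^1(\mu)$. For bounded $\varphi$, approximate $(\mu+\nu)$-a.e.\ by uniformly bounded continuous functions. For $\varphi$ bounded above, apply \eqref{fenS} to $\varphi\vee(-j)$, use that $S$ is increasing, and let $j\to\infty$. In general, apply \eqref{fenS} to $\varphi\wedge n$ and use $S(\varphi\wedge n)\ge S(\varphi)-\int(\varphi-n)^+\dd\mu$. Finally, $S(0)=0$ gives $\D^S\ge0$, and $S\le E$ gives $\D^S(\mu)=0$.

(ii) Let $g_n=\varphi_n(Y)$ with $\int\varphi_n\dd\mu\to r$. By (K), forward convex combinations $\psi_n$ converge $\mu$-a.e.\ to an integrable function. Let $\psi$ be the limit where it exists in $\R$, and $-\infty$ elsewhere. Since $S(\psi_n)\ge0$, we have $0\le R(\psi)\le\liminf_nR(\psi_n)\le r$. So $k:=S(\psi)$ is finite, and $g:=\psi(Y)-k\in\G^S$ satisfies $E_{\hQ}[g]=R(\psi)\le r$.

(iii) The map $\alpha\mapsto\alpha R_\alpha(\xi)=\int_0^\alpha(E[\xi]-\xi^\uparrow(s))\dd s$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12E|\xi-E[\xi]|$. It is therefore at least $\alpha(1-\alpha)$ times this maximum. If $S$ is not the expectation, then $\beta(\lambda)<+\infty$ for some $\lambda\ne\delta_1$. For $S(\xi)\ge0$ we get
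\[
E[\xi]\ge R(\xi)\ge\kappa\,E|\xi-E[\xi]|-\beta(\lambda),\qquad\kappa:=\int\frac{1-\alpha}2\,\lambda(\mathrm d\alpha)>0 .\qedhere
\]
\end{proof}

The last estimate is a quantitative form of the ``collapse to the mean'' studied in \cite{BKMS}.

\subsection{Divergences induced by utility functions}\label{secdiv}

As in \cite{DF}, let $u:\R\to[-\infty,+\infty)$ be concave, nondecreasing and upper semicontinuous, with $u(0)=0$ and $u(x)\le x$. Define $u(\pm\infty)$ as limits. Put
\[
F(y):=\sup_{x\in\R}(u(x)-xy)\ge0,\qquad b:=\lim_{y\to\infty}F(y)/y=-\inf\mathrm{dom}(u).
\]
For a finite measure with Lebesgue decomposition $\nu=\rho\mu+\sigma$, set
\[
\mathcal F(\nu\mid\mu):=\int F(\rho)\dd\mu+b\,\sigma(K).
\]
By \cite[Theorem 2.7 and Remark 2.8]{LMS}, $\mathcal F(\nu\mid\mu)$ is the supremum of $\int u(\varphi)\dd\mu-\int\varphi\dd\nu$ over all $\varphi$ with $\varphi,u(\varphi)\in C_b(K)$.

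Let $\mathcal E^u$ be the set of Borel $\varphi:K\to[-b,+\infty]$ with $u(\varphi)\in L^1(\mu)$. It is convex, because $u$ is concave and monotone. Put
\[
\G^u:=\Big\{\varphi(Y)-a\ \Big|\ \varphi\in\mathcal E^u,\ a\in\R,\ a\le\int u(\varphi)\dd\mu\Big\}.
\]

\begin{proposition}\label{div}
The set $\G^u$ is regular, with penalty $\mathcal F(Q_Y\mid\mu)$. It is soft at $\hQ$ if, for some $\epsilon\in(0,1)$, both values $\mathcal F((1\pm\epsilon)\hQ_Y\mid\mu)$ are finite.
\end{proposition}

\begin{proof}
Let $\nu=\rho\mu+\sigma$ with $\mathcal F(\nu\mid\mu)<+\infty$, and put
\[
\Lambda_\nu(\varphi):=\int\big(\rho\varphi-u(\varphi)+F(\rho)\big)\dd\mu+\int(\varphi+b)\dd\sigma .
\]
Both integrands are nonnegative, and $\sigma=0$ if $b=+\infty$. So for $\varphi\in\mathcal E^u$ we have $\varphi^-\in L^1(\nu)$ and
\begin{equation}\label{slack}
\int\varphi\dd\nu-\int u(\varphi)\dd\mu+\mathcal F(\nu\mid\mu)=\Lambda_\nu(\varphi)\ge0 .
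\end{equation}
Together with the quoted formula, this proves the first claim.

Now take $\nu=\hQ_Y$. By convexity $\mathcal F(\nu\mid\mu)<+\infty$. Let $g_n=\varphi_n(Y)-a_n$ be as in Definition \ref{defsoft}. By \eqref{slack},
\[
\limsup_n\Lambda_\nu(\varphi_n)\le r+\mathcal F(\nu\mid\mu).
\]
The inequalities $u(x)\le(1\pm\epsilon)\rho x+F((1\pm\epsilon)\rho)$ give
\[
\rho x-u(x)+F(\rho)\ge\epsilon\rho|x|-F((1+\epsilon)\rho)-F((1-\epsilon)\rho).
\]
On $\{\rho=0\}$ the left side equals $F(0)-u(x)\ge x^-$. Hence $(\varphi_n)$ is bounded in $L^1(\nu)$, and $(\varphi_n^-)$ is bounded in $L^1(\nu')$, where $\nu':=\nu+1_{\{\rho=0\}}\mu$ is equivalent to $\mu+\nu$. In particular $(a_n)$ is bounded, and we may assume $a_n\to a$.

On the $\nu$-null set $\{\varphi_n=+\infty\}$, replace $\varphi_n$ by a positive constant. Take it so large that the new function $\varphi_n'\le\varphi_n$ satisfies $\Lambda_\nu(\varphi'_n)\le\Lambda_\nu(\varphi_n)+1/n$. By (K), forward convex combinations $\psi_n$ of $(\varphi_n')$ converge $\nu'$-a.e.\ in $(-\infty,+\infty]$. Define $\psi:=\liminf_n\psi_n\ge-b$ on all of $K$. By Fatou's lemma, $\psi\in L^1(\nu)$.

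The integrands of $\Lambda_\nu$ are convex and lower semicontinuous in $\varphi\in\R$. Where $\rho=0$, the first is also continuous at $+\infty$. Fatou's lemma therefore gives $\Lambda_\nu(\psi)\le r+\mathcal F(\nu\mid\mu)$. It follows that $u(\psi)\in L^1(\mu)$, so that
\[
g:=\psi(Y)-\int u(\psi)\dd\mu\in\G^u,
\]
and $E_{\hQ}[g]\le r$ by \eqref{slack}. Form $h_n$ from $(g_n)$ with the weights of $\psi_n$. Then \eqref{soft} holds with $k=\int u(\psi)\dd\mu-a$.
\end{proof}

\subsection{Wasserstein distance and market prices}

Let $G:[0,\infty)\to[0,+\infty]$ be convex, nondecreasing and lower semicontinuous, with $G(0)=0$. Put $G^*(l)=\sup_{w\ge0}(lw-G(w))$ for $l\ge0$. For $\mu\in\Prob^1(K)$, and for an option $f\in C_{0:T}$ quoted at the price $p$, set
\begin{align*}
\G^W&:=\Big\{\varphi(Y)+a\ \Big|\ \varphi\text{ Lipschitz},\ \int\varphi\dd\mu=0,\ a\in\R,\ a\ge G^*(\mathrm{Lip}\,\varphi)\Big\},\\
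\G^f&:=\{y(f-p)+a\mid y,a\in\R,\ a\ge G^*(|y|)\}.
\end{align*}

\begin{proposition}\label{wass}
Both sets are convex and regular, with penalty $G(w(Q))$, where $w(Q)=\mathcal W(Q_Y,\mu)$ and $w(Q)=|E_Q[f]-p|$ respectively. They are soft at $\hQ$ if $G(w(\hQ)+\epsilon)<+\infty$ for some $\epsilon>0$.
\end{proposition}

\begin{proof}
Both sets lie in $C_{0:T}$ and contain $0$. They are convex because $G^*$ is convex and nondecreasing. The penalties follow from $G(w)=\sup_{l\ge0}(lw-G^*(l))$ and the Kantorovich--Rubinstein formula.

Let $w=w(\hQ)$, and let $l$ denote $\mathrm{Lip}\,\varphi$ or $|y|$. Then
\[
E_{\hQ}[g]\ge a-lw\ge\epsilon l-G(w+\epsilon).
\]
So $l$ and $a$ are bounded along any sequence with bounded means. By the Arzel\`a--Ascoli theorem, a subsequence converges pointwise, with a common bound of linear growth. By dominated convergence and lower semicontinuity of $G^*$, the limit belongs to the same set and \eqref{soft} holds with $k=0$.
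\end{proof}

\section{Applications}

In this section the options at date $t$ are functions of $X_t$, and the reference marginal is $\mu_t\in\Prob(K_t)$.

\subsection{Subhedging with law invariant valuations}

\begin{theorem}\label{dichotomy}
Consider the martingale case, and let $S_0,\dots,S_T$ be law invariant valuations. The following are equivalent.
\begin{itemize}
\item[(a)] For all $d$ and $K_0,\dots,K_T$, every $\hQ\in\Mart(\Omega)$ with marginals $\mu_t$, and every Borel $c:\Omega\to(-\infty,+\infty]$ with $c^+\in L^1(\hQ)$,
\[
\inf_{Q\in\mathcal Q(c)}\Big(E_Q[c]+\sum_{t=0}^T\D^{S_t}(Q_t)\Big)
=\sup\Big\{\sum_{t=0}^TS_t(\varphi_t)\ \Big|\ \varphi_t\in L^1(\mu_t),\ \varphi_t<+\infty,\ \sum_{t=0}^T\varphi_t\preceq c\Big\},
\]
and the supremum is attained when finite.
\item[(b)] The same holds for $d=1$, compact $K_t$ and continuous $c$.
\item[(c)] None of $S_1,\dots,S_T$ is the expectation.
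\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{sum}, Proposition \ref{lawinv}(i) and cash additivity, the two sides in (a) are $\mathfrak D(c)$ and $\mathfrak P(c)$ for the regular set $\G=\sum_t\G^{S_t}$. The implication (a)$\Rightarrow$(b) is trivial.

(c)$\Rightarrow$(a). If $S_0$ is not the expectation either, then $\G$ is soft at $\hQ$ and Theorem \ref{main} applies.

In general, the proof of Theorem \ref{main} needs \eqref{soft} only for the sequence in Lemma \ref{increasing}, which satisfies \eqref{extra}. Write this sequence as $g_n=\sum_t\varphi_t^n(X_t)$ with $S_t(\varphi^n_t)\ge0$. The means of the summands are nonnegative, hence bounded. By Proposition \ref{lawinv}(iii), $(\varphi_t^n)_n$ is bounded in $L^1(\mu_t)$ for $t\ge1$. By Proposition \ref{fingen} we may choose $\hP$ so that $X_0$ is constant under $\hP$-a.e.\ $q$. Then
\[
\int(\varphi_0^n)^+\dd\mu_0\le\int\big(E_q[g_n]\big)^+\hP(\mathrm dq)+\sum_{t=1}^T\int|\varphi^n_t|\dd\mu_t .
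\]
So $(\varphi_0^n)_n$ is bounded in $L^1(\mu_0)$ as well. The extraction in Lemma \ref{sum}, with Proposition \ref{lawinv}(ii) for each component, now gives \eqref{soft}.

(b)$\Rightarrow$(c). Let $S_s$ be the expectation for some $s\ge1$. As in the counterexamples of \cite{BNT}, we use adjacent irreducible components. Take $K_t=\{-1,1\}$ for $t<s$ and $K_t=[-2,2]$ for $t\ge s$. Under $\hQ$, let $X_s$ be uniform on $[-2,2]$, let $X_t=\sgn X_s$ for $t<s$, and let $X_t=X_s$ for $t>s$. Put
\[
c(x)=-\sqrt{(x_{s-1}x_s)^-}.
\]
Every $Q\in\mathcal Q(c)$ has $Q_s=\mu_s$. Hence $E_Q[X_{s-1}X_s]=1=E_Q|X_{s-1}X_s|$, and $c=0$ $Q$-a.s. Thus $\mathfrak D(c)=0$.

Suppose that $\sum_t\varphi_t\preceq c$ and $\sum_tS_t(\varphi_t)=0$. The function $\psi:=\sum_{t\ge s}\varphi_t$ is finite a.e.\ on $[-2,2]$. So every path $(e,\dots,e,y,\dots,y)$ with $e=\pm1$, jump at time $s$ and $\psi(y)>-\infty$ lies in $\Gamma^*$. By \eqref{path},
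\[
\psi(y)\le a_e(y)-\sqrt{(ey)^-},\qquad a_e(y):=-\sum_{t<s}\varphi_t(e)-\Delta_{s-1}(e,\dots,e)(y-e).
\]
On the other hand,
\[
E_{\hQ}\big[\psi(X_s)-a_{X_{s-1}}(X_s)\big]=\sum_t\int\varphi_t\dd\mu_t\ge\sum_tS_t(\varphi_t)=0 .
\]
Hence $\psi(y)=a_{\sgn y}(y)$ a.e. The inequality with $e=-\sgn y$ now reads $\sgn(y)(a_{-1}-a_1)(y)\ge\sqrt{|y|}$ for a.e.\ $y$. This is impossible near $0$, because $a_{-1}-a_1$ is affine.
\end{proof}

\subsection{Subhedging with divergences and the geometry of optimizers}

Let $u_0,\dots,u_T$ be as in Section \ref{secdiv}, with associated $F_t$, $b_t$ and $\mathcal F_t(\cdot\mid\mu_t)$.

\begin{corollary}\label{cordiv}
Let $\M$ be finitely generated and let $c:\Omega\to(-\infty,+\infty]$ be Borel. Assume one of the following.
\begin{itemize}
\item[(a)] Each $F_t$ is finite near $1$, and the $\mu_t$ are the marginals of some $\hQ\in\M$ with $c^+\in L^1(\hQ)$.
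\item[(b)] Each $F_t$ is finite on $[0,\infty)$, the $\mu_t$ are arbitrary, and $\mathcal Q(c)\ne\emptyset$.
\end{itemize}
Then
\begin{multline}\label{divdual}
\inf_{Q\in\mathcal Q(c)}\Big(E_Q[c]+\sum_{t=0}^T\mathcal F_t(Q_t\mid\mu_t)\Big)\\
=\sup\Big\{m+\sum_{t=0}^T\int u_t(\varphi_t)\dd\mu_t\ \Big|\ m\in\R,\ \varphi_t\in\mathcal E^{u_t},\ m+\sum_{t=0}^T\varphi_t\preceq c\Big\},
\end{multline}
and the supremum is attained when finite.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, Lemma \ref{sum} and Proposition \ref{div}, it suffices to find $\hQ\in\M$ and $\epsilon\in(0,1)$ with $c^+\in L^1(\hQ)$ and $\mathcal F_t((1\pm\epsilon)\hQ_t\mid\mu_t)<+\infty$ for all $t$. In case (a) the given $\hQ$ qualifies.

In case (b), take $Q=\int q\,P(\mathrm dq)\in\mathcal Q(c)$. Write $Q_t=\rho_t\mu_t+\sigma_t$ with $\rho_t$ Borel and everywhere finite. The sets
\[
B_j=\{q\in\M_f\mid\rho_t(X_t)\le j\ \ q\text{-a.s.\ for all }t\}
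\]
increase to $\M_f$, so $P(B_j)>0$ for some $j$. Let $\hQ=\int q\,P(\mathrm dq\mid B_j)$. Then $\hQ\le Q/P(B_j)$, so $\hQ\in\M$ and $c^+\in L^1(\hQ)$. Moreover $\hQ_t\le(j\mu_t+\sigma_t)/P(B_j)$. Since $F_t$ is bounded on bounded intervals and $b_t\sigma_t(K_t)<+\infty$, every positive multiple of $\hQ_t$ has finite divergence.
\end{proof}

\begin{remark}
If $F_t$ is not finite near $1$, its domain lies in $[0,1]$ or in $[1,\infty)$. Then $\mu_t$ is the only probability with finite divergence. So case (a) covers every divergence of \cite{DF} that does not fix the marginal. It needs none of the compactness, full support or additional moment assumptions used there. Case (b) includes relative entropy, $\chi^2$, Hellinger and total variation. In that case the $\mu_t$ need not have first moments or be in convex order.
\end{remark}

\begin{corollary}\label{geometry}
In the martingale case of Corollary \ref{cordiv}, suppose that the value is finite. Let $(m,\varphi)$ be optimal in \eqref{divdual}, and let $\Delta$ be a corresponding strategy from Theorem \ref{main}(iii). Then for every $Q\in\mathcal Q(c)$, the variables $\varphi_t(X_t)$ and $I^\Delta$ are $Q$-integrable. Such a $Q$, with $Q_t=\rho_t\mu_t+\sigma_t$, is optimal if and only if
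\begin{itemize}
\item[(i)] $Q$ is carried by the contact set $\{m+\sum_t\varphi_t+I^\Delta=c\}$, and
\item[(ii)] for each $t$, $u_t(\varphi_t)=\rho_t\varphi_t+F_t(\rho_t)$ $\mu_t$-a.e.\ and $\varphi_t=-b_t$ $\sigma_t$-a.e.
\end{itemize}
If $u_t(x)=1-e^{-x}$ for all $t$, then $\nu_t:=e^{-\varphi_t}\mu_t$ are probabilities, and with $H$ the relative entropy,
\[
\sum_{t=0}^TH(Q_t\mid\nu_t)\le E_Q[c]+\D(Q)-\mathfrak D(c)\qquad\forall Q\in\mathcal Q(c).
\]
In particular, the marginals of every minimizing sequence converge to the $\nu_t$ in total variation.
\end{corollary}

\begin{proof}
Each $\varphi_t^-$ is $Q_t$-integrable by regularity, and $\sum_t\varphi_t\in L^1(Q)$ by Theorem \ref{main}(ii). So each $\varphi_t$ is $Q_t$-integrable. By \eqref{path}, $(I^\Delta)^+\in L^1(Q)$. Since $E_q[I^\Delta]=0$ for all $q\in\M_f$, Fubini's theorem gives $E_Q[I^\Delta]=0$. By \eqref{slack},
\[
E_Q[c]+\D(Q)-\mathfrak D(c)=E_Q\Big[c-m-\sum_t\varphi_t-I^\Delta\Big]+\sum_t\Lambda_{Q_t}(\varphi_t).
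\]
All integrands on the right are nonnegative, which gives the criterion.

In the exponential case, optimality under the shifts $(m,\varphi_t)\mapsto(m-a,\varphi_t+a)$ forces $\int e^{-\varphi_t}\dd\mu_t=1$. Since $F_t(y)=y\log y-y+1$, we then have $\Lambda_{Q_t}(\varphi_t)=H(Q_t\mid\nu_t)$. The last claim follows from Pinsker's inequality.
\end{proof}

\subsection{Subhedging on every path}

\begin{corollary}\label{everywhere}
Consider the martingale case, either in Theorem \ref{dichotomy}(a), or in Corollary \ref{cordiv}(a) with $\mathrm{dom}(u_t)=\R$ for all $t$. Let $c$ be real valued and $\mathfrak D(c)$ finite. Suppose that
\begin{equation}\label{interior}
\mu_t(\ri\conv\supp\mu_{t+1})=1,\qquad t<T,
\end{equation}
where $\ri$ denotes the relative interior. Then some optimal hedge satisfies the inequality in \eqref{path} on all of $\Omega$. Condition \eqref{interior} holds if each $\mu_t$ with $t<T$ is a Dirac mass or has a Lebesgue density.
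\end{corollary}

\begin{proof}
Setting an optimal $\varphi_t$ equal to $-\infty$ on a $\mu_t$-null set preserves its value and the relation $\preceq$. So we may assume that $J_t:=\{\varphi_t>-\infty\}$ lies in $\supp\mu_t$ and, for $t<T$, in $\ri\conv\supp\mu_{t+1}$. As $J_{t+1}$ is dense in $\supp\mu_{t+1}$, we get $J_t\subseteq\ri\conv J_{t+1}$.

Thus, for $x\in J_t$ and $y\in J_{t+1}$, some finitely supported probability on $J_{t+1}$ has mean $x$ and charges $y$. Concatenating such kernels shows that every path in $\Gamma=J_0\times\dots\times J_T$ lies in $\Gamma^*$. Now apply Theorem \ref{main}(iii).

For the last claim, the mean of $\mu_{t+1}$ lies in $\ri\conv\supp\mu_{t+1}$, which settles the Dirac case. In general $\mu_t$ is carried by the closure of this convex set, and its relative boundary is Lebesgue null.
\end{proof}

\subsection{Limits of the duality}

The first example shows that, once tightness is dropped, discontinuous hedges are needed even for continuous claims.

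\begin{example}[Lognormal marginals]\label{lognormal}
Consider the martingale case with $d=T=1$, $K_0=K_1=[0,\infty)$ and $u_0=u_1=u$, $u(x)=1-e^{-x}$. Let $\hQ$ be the law of $(e^{B_1-1/2},e^{B_2-1})$ for a Brownian motion $B$, with marginals $\mu_0,\mu_1$.

Enumerate the positive rationals as $(r_n)_{n\ge1}$. Choose an open set $O$ containing them with $\int_O(e^x-1)\dd\mu_0\le1/4$. Take continuous functions with $0\le\chi_n\le1_O$, $\chi_n(r_n)=1$ and $1_{[2n,2n+1]}\le\vartheta_n\le1_{(2n-1/2,\,2n+3/2)}$. Put
\[
c(x_0,x_1):=-x_1\sum_{n\ge1}\chi_n(x_0)\vartheta_n(x_1)\in C_{0:1}.
\]
The hedge $m=0$, $\varphi_0=-x_01_O$, $\varphi_1=0$, $\Delta_0=-1_O$ lies below $c$. So $\mathfrak D(c)\ge-1/4$.

Now let $m+\varphi_0+\varphi_1+I^\Delta\le c$ on $\Omega$, with continuous $\varphi_t\in\mathcal E^u$ of linear growth and bounded continuous $\Delta_0$. We have $e^{-\varphi_1}\in L^1(\mu_1)$ and $\log\mu_1([2n,2n+1])=o(n)$. Hence there are $y_n\in[2n,2n+1]$ with $\liminf_n\varphi_1(y_n)/y_n\ge0$. Evaluate the hedging inequality at $(r_n,y_n)$, divide by $y_n$, and pass to a subsequence with $r_n\to x$. This gives $\Delta_0(x)\le-1$ for every $x\ge0$.

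Let $Q$ be the law of $(X_0,X_1/e)$ under $\hQ$. Then $E_Q[I^\Delta]\ge1-1/e$, $E_Q[c]\le0$, $Q_0=\mu_0$ and $H(Q_1\mid\mu_1)=1/4$. By \eqref{slack},
\[
m+\sum_{t=0}^1\int u(\varphi_t)\dd\mu_t\le E_Q[c-I^\Delta]+\frac14\le\frac1e-\frac34<-\frac13 .
\]
So the continuous hedges of \cite{DF} leave a gap. In contrast, Corollaries \ref{cordiv} and \ref{everywhere} give a hedge of value $\mathfrak D(c)$ that is valid on every path.
\end{example}

\begin{example}[Efficient paths are needed without \eqref{interior}]
This adapts an example of \cite{BNT}. In the martingale case with $T=1$, let $K_0=K_1$ be the unit circle, $\mu_0=\mu_1$ uniform, $u_0=u_1$ exponential and $c=-1_{\{x_0\ne x_1\}}$. Every martingale is constant, so $\mathfrak D(c)=0$.

Suppose that $m+\varphi_0+\varphi_1+I^\Delta\le c$ on all of $\Omega$. By Lusin's theorem, for a.e.\ $x$ there are $y_n\to x$ with $y_n\ne x$ and $\varphi_1(y_n)\to\varphi_1(x)$. Hence $m+\varphi_0(x)+\varphi_1(x)\le-1$ a.e., and the hedge has value at most $-1$.
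\end{example}

\begin{example}[Attainment fails for general cones]
Let $\Omega=\{0\}\times[0,1]$, identified with $[0,1]$, and let $\mu$ be Lebesgue measure. Value the options by the exponential utility $u$ under $\mu$, and let $c(x)=x-1/2$. Pick a probability $\nu\ll\mu$ with $H(\nu\mid\mu)=+\infty$ and $E_\nu[c]<0$. For $\mathcal A=\{z\in C_{0:1}\mid E_\mu[z]\le0,\ E_\nu[z]\le0\}$, the set $\M$ is the segment from $\mu$ to $\nu$. Only $\mu$ has finite entropy there, so $\mathfrak D(c)=0$.

Any hedge must satisfy $m+E_Q[\varphi]\le E_Q[c]$ for $Q=\mu,\nu$. If its value $m+\int u(\varphi)\dd\mu$ is $0$, the condition for $\mu$ gives $\int(u(\varphi)-\varphi)\dd\mu\ge0$. This forces $\varphi=0$ a.e.\ and $m=0$, which violates the condition for $\nu$.
\end{example}

\appendix
\section{Appendix}

We use the following facts from \cite[Chapter 7]{BS}. Analytic sets are stable under projections and under countable unions and intersections, and they are universally measurable. Compositions of universally measurable maps are universally measurable. An analytic subset of a product of Polish spaces has a universally measurable selector on its projection (Jankov--von Neumann).

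The next lemma is a known representation of moment sets, see \cite{Win}. We include a short proof.

\begin{lemma}\label{onestep}
Let $\nu$ be a probability on a standard Borel space, and let $f$ be an integrable Borel map into $\R^l$ with $\int f\dd\nu=0$. Then $\nu$ is a mixture of finitely supported probabilities under which $f$ has mean $0$.
\end{lemma}

\begin{proof}
Call a measure \emph{good} if it is a nonnegative multiple of such a mixture. We first show that every nonzero finite measure $\nu'$ with $\int f\dd\nu'=0$ dominates a nonzero good measure.

Normalize $\nu'$, and let $Y_1,Y_2,\dots$ be independent with law $\nu'$. The mean $0$ lies in the relative interior of the convex hull of the support of $f(Y_1)$, and the points $f(Y_i)$ are a.s.\ dense in that support. So for some $n$ the event $B=\{0\in\conv(f(Y_1),\dots,f(Y_n))\}$ has positive probability. On $B$ choose measurable convex weights $p_i$ with $\sum_ip_if(Y_i)=0$. The measure $\frac1nE[1_B\sum_ip_i\delta_{Y_i}]$ is good, nonzero and dominated by $\nu'$.

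Now subtract good measures from $\nu$ successively, each time taking at least half of the supremum of the available masses. Their sum is good and their masses tend to $0$. So the remainder dominates no nonzero good measure. It also integrates $f$ to $0$, hence it vanishes.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition \ref{fingen}]
Disintegrate $Q=Q_0\otimes\kappa_0\otimes\dots\otimes\kappa_{T-1}$ with Borel kernels that have first moments. For $\omega=(x_0,\dots,x_t)$, write the mean of $\kappa_t(\omega)$ as $x_t+v_t(\omega)$. By Lemma \ref{onestep}, $\kappa_t(\omega)$ is the barycenter of a probability $P_t(\omega)$ carried by finitely supported measures with the same mean. The admissible pairs $(\omega,P_t(\omega))$ form a Borel set. So $P_t$ can be chosen universally measurable, and Borel after a change on a $Q$-null set.

Represent $P_t(\omega)$ as the law of $k_t(\omega,\xi_t)$, with $k_t$ Borel and $\xi_t$ uniform on $[0,1]$. Take $Z\sim Q_0$ and $\xi_0,\dots,\xi_{T-1}$ independent, and define the random measure
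\[
q:=\delta_Z\otimes k_0(\cdot,\xi_0)\otimes\dots\otimes k_{T-1}(\cdot,\xi_{T-1}).
\]
By independence and induction on $t$, the expectation of $q$ is $Q$. In particular, $q$ a.s.\ gives no mass to any fixed $Q$-null set. So a.s.\ $q$ is finitely supported, starts from one point, and has drift $v_t(\omega)$ at each node $\omega$ that it charges. In Example \ref{excone} we have $v_t\in\mathsf N$ $Q$-a.s., so the law $P$ of $q$ is as required.

In Example \ref{exeps}, apply Lemma \ref{onestep} to $P$ and $f(q)=(E_q|v_t|_1-E_Q|v_t|_1)_{t<T}$. This writes $Q$ as a mixture of finite convex combinations $q'$ of the above measures. Each $q'$ is finitely supported, has drift $v_t$, and satisfies $E_{q'}|v_t|_1=E_Q|v_t|_1\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{strategy}]
\textbf{Step 1}: the recursion. Put $V_T=h$. For $t<T$, $\omega=(x_0,\dots,x_t)$ and $v\in\R^d$, define
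\[
f_t(\omega,v):=\inf\sum_ip_iV_{t+1}(\omega,y_i),\qquad V_t(\omega):=f_t(\omega,0).
\]
The infimum runs over finitely supported probabilities $\sum_ip_i\delta_{y_i}$ on $\{y\in K_{t+1}\mid V_{t+1}(\omega,y)<+\infty\}$ with $p_i>0$ and $\sum_ip_iy_i-x_t-v\in\mathsf N$.

The function $f_t(\omega,\cdot)$ has a convex epigraph. By backward induction, the sets $\{f_t<a\}$ are countable unions of projections of analytic sets, hence analytic.

If $V_0(x_0)<0$, nearly optimal choices at finitely many nodes produce $q\in\M_f$ with $q(\Gamma)=1$ and $E_q[h]<0$. Hence $V_0\ge0$. Now let $q\in\M_f$ with $q(\Gamma)=1$. By backward induction, $V_t<+\infty$ and $V_t\le E_q[V_{t+1}\mid\mathcal F_t]$ on the support of $q$. Starting from $V_0\ge0$, we see that every $V_t$ is finite along the paths in $\Gamma^*$.

\textbf{Step 2}: one period. Suppose that $V_t(\omega)\in\R$, and let
\[
L(\omega):=\{v\mid f_t(\omega,\pm\epsilon v)<+\infty\text{ for some }\epsilon>0\}.
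\]
This is a linear space. On it, the convex function $f_t(\omega,\cdot)$ is finite at $0$ and less than $+\infty$ near $0$. So it is proper on $L(\omega)$ and has a subgradient $\xi\in L(\omega)$ at $0$.

Since $f_t(\omega,-n)\le f_t(\omega,0)$ for $n\in\mathsf N$, we have $\xi\cdot n\ge0$ for all $n\in\mathsf N\cap L(\omega)$. As $\mathsf C$ is polyhedral, the dual cone of $\mathsf N\cap L(\omega)$ is $\mathsf C+L(\omega)^\perp$. Hence there is $\delta\in\mathsf C$ with
\begin{equation}\label{subgrad}
V_t(\omega)+\delta\cdot v\le f_t(\omega,v)\qquad\forall v\in L(\omega).
\end{equation}

\textbf{Step 3}: measurability. For each $j$, consider the tuples $(\omega,e_1,\dots,e_j)$ with $V_t(\omega)<+\infty$, linearly independent $e_i$, and $f_t(\omega,\pm e_i)<+\infty$. They form an analytic set. Let $B_j$ be its projection on $\Omega_{0:t}$. On the universally measurable set $\{V_t\in\R\}\cap B_j\setminus B_{j+1}$, the Jankov--von Neumann theorem gives a universally measurable basis $e_1(\omega),\dots,e_j(\omega)$ of $L(\omega)$.

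By convexity and continuity near $0$, it suffices to check \eqref{subgrad} for rational combinations of this basis. So the admissible $\delta$ form a nonempty closed set, defined by countably many linear inequalities with universally measurable coefficients. Such a set-valued map has a universally measurable selection $\Delta_t$ \cite[Chapter 14]{RW}. Put $\Delta_t=0$ where $V_t\notin\R$.

\textbf{Step 4}: conclusion. Let $x\in\Gamma^*$ be charged by $q\in\M_f$ with $q(\Gamma)=1$. Put $\omega=(x_0,\dots,x_t)$ and $v=x_{t+1}-x_t$. The Dirac mass at $x_{t+1}$ shows that $f_t(\omega,v)\le V_{t+1}(\omega,x_{t+1})<+\infty$.

Let $\kappa$ be the law of $X_{t+1}$ given $\omega$ under $q$, and let $p=\kappa(\{x_{t+1}\})/2$. The probability $(\kappa-p\,\delta_{x_{t+1}})/(1-p)$ shows that $f_t(\omega,-pv/(1-p))<+\infty$. So $v\in L(\omega)$, and \eqref{subgrad} gives
\[
V_t(\omega)+\Delta_t(\omega)\cdot(x_{t+1}-x_t)\le V_{t+1}(\omega,x_{t+1}).
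\]
Summing over $t$ yields $I^\Delta(x)\le h(x)-V_0(x_0)\le h(x)$.
\end{proof}

\end{document}
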